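# The Critical Dimension of Lipschitz Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn from noisy labels is to minimize the squared loss under a bound on the Lipschitz constant, or on its counterpart on a weighted graph. If the bound is held fixed, the first of these methods is known to miss the minimax rate $n^{-2/(d+2)}$ in dimension $d\ge3$. In practice, however, the bound is a tuning parameter, and it has been open what tuning can achieve.

We show that the critical dimension is four. For the global Lipschitz constant we prove a lower bound of order $n^{-4/(3d)}$ along the entire regularization path. Hence no selection rule is minimax optimal for $d\ge5$. The same bound holds, up to a logarithm, for graph functionals with smooth kernels. Conversely, the graph functional with the Cauchy kernel and a polynomially oversized bound attains this rate, up to logarithms, for every $d\ge4$. For $d=3$ it attains the exact minimax rate in the uniform norm. The proofs use a measure-preserving flow which trades a change of the labels for a displacement of the data points. The upper bound also uses a local continuum limit, which solves a Monge–Ampère equation.

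**Keywords:** Lipschitz regression, Lipschitz learning, least squares, minimax rates, optimal transport

**AMS Subject Classification:** 62G08, 62C20, 49Q22, 68T05

## 1 Introduction

The Lipschitz constant is among the simplest measures of the complexity of a predictor, since it needs only a distance between data points. It serves as a regularizer in classification [15], in regression [11], and in learning on graphs [6, 14]. Given points $X_1,\dots,X_n$ with noisy labels $Y_1,\dots,Y_n$, the corresponding least squares estimator is
$$
\hat u_L:=\operatorname*{argmin}_{u\in\mathbb R^n}\ \sum_{i=1}^n(Y_i-u_i)^2\quad\text{subject to}\quad \mathcal E(u)\le L. \tag{1.1}
$$
Here $\mathcal E$ is either the global Lipschitz constant or its graph version with kernel $\eta$ and bandwidth $s$,
$$
\operatorname{Lip}(u):=\max_{i\ne j}\frac{|u_i-u_j|}{|X_i-X_j|},\qquad
\mathcal E_{\eta,s}(u):=\frac1s\max_{i\ne j}\ \eta\Big(\frac{|X_i-X_j|}{s}\Big)|u_i-u_j|.
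$$
Penalized estimators are included. Indeed, a minimizer $u$ of the loss plus a nondecreasing function of $\mathcal E$ equals $\hat u_L$ for $L=\mathcal E(u)$.

For a Lipschitz regression function in dimension $d$, the minimax squared error has order $n^{-2/(d+2)}$ in $L^2$ and $(\log n/n)^{2/(d+2)}$ in the uniform norm [18]. For $d\ge3$, empirical process theory gives only $n^{-1/d}$ for (1.1), see [3]. It was recently shown that the estimator with fixed $L$ is indeed suboptimal [19, 20]. This leaves open whether the defect lies in the regularizer or in the choice of $L$. The usual bounds cannot decide this, because they only get worse as $L$ grows.

Our goal is to determine what (1.1) achieves when it is tuned. The resulting rate is $n^{-4/(3d)}$, which is faster than $n^{-1/d}$ and meets the minimax rate at $d=4$.

### 1.1 Assumptions and Main Results

Let $d\ge3$ and let $\mathbb T=\mathbb R^d/\mathbb Z^d$ be the flat torus. For $x,y\in\mathbb T$ we write $x-y$ for a shortest representative of the difference. We observe
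$$
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
$$
where the $X_i$ are uniform on $\mathbb T$, the $\xi_i$ are standard Gaussian, and all these variables are independent. The function $f_0$ belongs to the class $\mathcal F$ of $1$-Lipschitz functions on $\mathbb T$. We identify a function with the vector of its values at the $X_i$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$.

For the lower bound on graphs we assume that

- **(K1)** $\eta:[0,\infty)\to(0,\infty)$ is nonincreasing,
- **(K2)** $\kappa(z):=1/\eta(|z|)$ belongs to $C^2(\mathbb R^d)$ and satisfies $|\nabla\kappa|+|D^2\kappa|\le C_\eta\kappa$.

The main example is the *Cauchy kernel* $\eta(t)=1/(1+t^2)$. For the upper bound we consider bandwidths $s=s_n\to0$ such that
$$
s\ge\Big(\frac{\log n}{n}\Big)^{3/10}\ \ (d=3),\qquad
\frac{ns^4}{(\log n)^5}\to\infty\ \ (d=4),\qquad
\frac{ns^d}{\log n}\to\infty\ \ (d\ge5). \tag{1.2}
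$$

**Main results.** The first theorem limits what tuning can achieve, and the second shows that this limit is reached.

**Theorem 1.1 (Lower bounds).**

(i) *Let $\mathcal E=\operatorname{Lip}$. There is $c=c(d)>0$ such that for every large $n$ there is a smooth $f_0\in\mathcal F$ for which, with probability at least $9/10$,*
$$
\frac1n\|\hat u_L-f_0\|^2\ge c\,n^{-4/(3d)}\quad\text{for all }L\ge0\text{ simultaneously}.
$$

(ii) *Let $\mathcal E=\mathcal E_{\eta,s}$, where $\eta$ satisfies (K1) and (K2). There is $c=c(d,\eta)>0$ such that for every large $n$ there is a smooth $f_0\in\mathcal F$ for which, for all deterministic $s\ge n^{-1/d}$ and $L\ge0$,*
$$
\mathbb E\,\frac1n\|\hat u_L-f_0\|^2\ge c\,n^{-4/(3d)}(\log n)^{-2/3}.
$$

**Theorem 1.2 (Upper bound).** *Let $\mathcal E=\mathcal E_{\eta,s}$ with the Cauchy kernel. There is $A=A(d)$ with the following property. If $s\to0$ satisfies (1.2) and $L=As^{-1/3}$, then for all large $n$,*
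$$
\inf_{f_0\in\mathcal F}\ \mathbb P\Big(\max_i|\hat u_{L,i}-f_0(X_i)|\le As^{2/3}\Big)\ge1-\frac2n .
$$

We have $4/(3d)<2/(d+2)$ exactly when $d\ge5$. In these dimensions Theorem 1.1(i) rules out minimax optimality for every choice of $L$, including cross-validation and an oracle that knows $f_0$. Theorem 1.2 gives the following squared errors, see Section 5.

| Dimension | Tuned Cauchy estimator | Comparison |
|---|---|---|
| $d=3$ | $(\log n/n)^{2/5}$ | minimax in the uniform norm |
| $d=4$ | $(\log n)^2\,n^{-1/3}$ | minimax up to logarithms |
| $d\ge5$ | $((\log n)^2/n)^{4/(3d)}$ | matches Theorem 1.1(ii) up to logarithms |

**Remark 1.3.** The upper bound concerns the graph functional. We do not prove that the global Lipschitz constant attains the same rates.

### 1.2 Related Work

Birgé and Massart [3] showed that minimum contrast estimators can be suboptimal on specially constructed large classes. Kur, Gao, Guntuboyina and Sen [13] proved suboptimality for convex regression.

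Closest to our problem are two recent papers on least squares with a fixed Lipschitz bound. The first [19] determines the worst-case risk and finds that it is minimax only for $d=1$. The second [20] treats the uniform norm when the bound exceeds the true Lipschitz constant by a small fixed margin. It obtains the minimax rate for $d\le2$ and a worst-case squared error of order $n^{-1/d}$ for $d\ge3$. Theorem 1.1 allows the bound to depend on $n$ and on the data. Theorem 1.2 improves on the rate $n^{-1/d}$ by a power of $n$ in every dimension $d\ge3$.

The exponent $4/(3d)$ also appears in the work of Green, Balakrishnan and Tibshirani [12], as an upper bound for graph Laplacian smoothing when $d\ge5$. Their estimator is linear and is analyzed through the spectrum of the graph. Our estimator is nonlinear, but Section 4 shows that its local averages approximately solve a linear elliptic equation.

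We take the functional $\mathcal E_{\eta,s}$ from Roith and Bungert [16]. They prove that for compactly supported kernels it $\Gamma$-converges to a multiple of $\|\nabla u\|_{L^\infty}$. The closest point projection in Section 5 is used as in [6, 16].

Our arguments have precedents in statistical physics and in random matching. Transformations that preserve the law of the disorder underlie the statistical tilt symmetry of random field models [17] and the study of limit shapes in [2]. Comparing a deterministic change of energy with its random fluctuations is the Imry–Ma argument; see [8] for random surfaces. The linearization of quadratic matching to a Poisson equation was proposed in [7] and made rigorous in [1, 10]. We do not rely on results from these papers.

### 1.3 Outline

Section 2 collects optimality conditions, the flow, and a Liouville theorem. In Section 3 we prove Theorem 1.1. Section 4 contains the proof of Theorem 1.2, which combines a local continuum limit with an estimate on large scales. In Section 5 we deduce bounds for prediction at new points and for sparse graphs.

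## 2 Mathematical Background

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d$, and in Section 3.3 also on $\eta$. We put
$$
z_{ij}:=X_i-X_j,\qquad w_i:=1+|\xi_i|.
$$
For the inequalities of Bernstein and McDiarmid we refer to [4].

### 2.1 Optimality Conditions

Given costs $c_{ij}\ge0$ for $i\neq j$, a level $M\in(0,\infty]$ and $y\in\mathbb R^n$, let
$$
\Psi(c,y):=\max\Big\{\langle y,u\rangle-\tfrac12\|u\|^2\ :\ u_i-u_j\le c_{ij},\ |u_i|\le M\Big\}.
$$
The maximizer $u$ is the projection of $y$ onto the feasible set. The constraints are linear. Hence a feasible $u$ is the maximizer if and only if there are multipliers $\sigma_{ij}\ge0$ and $\mu_i\in\mathbb R$ with
$$
y-u=\operatorname{div}\sigma+\mu,\qquad(\operatorname{div}\sigma)_i:=\sum_j(\sigma_{ij}-\sigma_{ji}), \tag{2.1}
$$
such that $\sigma_{ij}>0$ implies $u_i-u_j=c_{ij}$, and $\pm\mu_i>0$ implies $u_i=\pm M$. We call $i$ a *source* if some $\sigma_{ij}$ is positive, and a *sink* if some $\sigma_{ji}$ is positive.

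**Lemma 2.1 (Perturbation inequalities).** *Let $u,\sigma,\mu$ belong to $(c,y)$. For all $(c',y')$ and the same $M$,*
$$
\Psi(c,y')\ge\Psi(c,y)+\langle u,y'-y\rangle, \tag{2.2}
$$
$$
\Psi(c',y')\le\Psi(c,y)+\sum_{i,j}\sigma_{ij}(c'_{ij}-c_{ij})+\langle u,y'-y\rangle+\tfrac12\|y'-y\|^2. \tag{2.3}
$$
*If $c$ satisfies the triangle inequality, then $\sigma$ can be chosen so that no index is both a source and a sink.*

*Proof.* For (2.2), use $u$ as a competitor. If $u'$ is feasible for $c'$, then (2.1) gives
$$
\begin{aligned}
\langle y',u'\rangle-\tfrac12\|u'\|^2
&=\langle\operatorname{div}\sigma+\mu,u'\rangle+\langle u+y'-y,u'\rangle-\tfrac12\|u'\|^2\\
&\le\sum\sigma_{ij}c'_{ij}+\langle\mu,u\rangle+\tfrac12\|u+y'-y\|^2 .
\end{aligned}
$$
Equality holds for $(c',y',u')=(c,y,u)$, and (2.3) follows.

For the last claim, choose $\sigma$ of minimal total mass and suppose that $\sigma_{ij},\sigma_{jk}>0$. If $i=k$, both entries can be decreased. Otherwise $u_i-u_k=c_{ij}+c_{jk}\ge c_{ik}$, so the constraint $(i,k)$ is active and mass can be sent directly from $i$ to $k$. Both cases contradict minimality. ∎

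**Lemma 2.2 (Contraction).** *Let $M=\infty$, and let $u,u'$ be the maximizers for $y,y'$ and the same costs. Then $\|u-u'\|_\infty\le\|y-y'\|_\infty$.*

*Proof.* Put $t=\|y-y'\|_\infty$ and $b=(u-u'-t)_+$. The vectors $u-b=\min(u,u'+t)$ and $u'+b=\max(u',u-t)$ are feasible. Hence $\langle y-u,b\rangle\ge0\ge\langle y'-u',b\rangle$, and
$$
\|b\|^2\le\langle u-u'-(y-y'),b\rangle\le0 .
$$
Now exchange the roles of $y$ and $y'$. ∎

### 2.2 A Measure-Preserving Flow

Let $\varphi$ denote the standard Gaussian density.

**Lemma 2.3.** *Let $\theta:\mathbb R\to\mathbb R$ be smooth, odd and of at most linear growth, and assume that*
$$
\beta(y):=\frac1{\varphi(y)}\int_y^\infty\theta\varphi
$$
*is bounded. For every smooth vector field $v$ on $\mathbb T$, the system*
$$
\dot x=\theta(y)\,v(x),\qquad \dot y=\beta(y)\operatorname{div}v(x) \tag{2.4}
$$
*defines a flow on $\mathbb T\times\mathbb R$ which preserves the measure $dx\,\varphi(y)dy$.*

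*Proof.* Solutions exist for all times because $\dot y$ is bounded. Since $(\beta\varphi)'=-\theta\varphi$, we have $\operatorname{div}_x(\varphi\theta v)+\partial_y(\varphi\beta\operatorname{div}v)=0$. ∎

We write $(X_i^t,\xi_i^t)$ for the image of $(X_i,\xi_i)$ at time $t$. Displacements $X_i^t-X_i$ are measured along the trajectory.

### 2.3 A Liouville Theorem

We need the following theorem of Jörgens, Calabi and Pogorelov, in the version for weak solutions due to Caffarelli; see [5, 9].

**Theorem 2.4.** *Let $U:\mathbb R^d\to\mathbb R$ be convex. Suppose that $\det D^2U=1$ in the Alexandrov sense, that is, $|\partial U(E)|=|E|$ for all Borel sets $E$. Then $U$ is a quadratic polynomial.*

## 3 Lower Bounds

In this section $M=\infty$ and $h:=n^{-1/d}$. The costs are $c_{ij}=L|z_{ij}|$ or $c_{ij}=Ls\,\kappa(z_{ij}/s)$. We write $\Psi(X,y)$ for the value with the costs generated by the points $X$. This function is even in $y$.

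### 3.1 Creating a Signal by Displacement

Let $a=1/(2\pi N)$ with $N\in\mathbb N$, and set
$$
f_0(x):=a\cos(x_1/a),\qquad v(x):=\big(-a^2\sin(x_1/a),0,\dots,0\big).
$$
Then $f_0\in\mathcal F$ and $\operatorname{div}v=-f_0$. We apply Lemma 2.3 with $\theta(y)=y$, so that $\beta=1$, and define
$$
Y_i^t:=\xi_i^t+tf_0(X_i^t).
$$
Both $(X^1,Y^1)$ and $(X^{-1},-Y^{-1})$ have the same law as $(X,Y)$.

For $|t|\le1$ we have $|\xi_i^t|\le w_i$. Differentiation gives
$$
\dot Y_i^t=t\,\xi_i^t\,v\cdot\nabla f_0,\qquad \ddot X_i^t=-f_0v+(\xi_i^t)^2(v\cdot\nabla)v .
$$
With $b_i^\pm:=X_i^{\pm1}-X_i$, it follows that
$$
|Y_i^{\pm1}-\xi_i|\le a^2w_i,\qquad|b_i^\pm|\le a^2w_i,\qquad|b_i^++b_i^-|\le2a^3w_i^2. \tag{3.1}
$$
Thus a signal of size $a$ arises from pure noise by changes of size $a^2$.

Let $u$ and $\sigma$ be the maximizer and a multiplier for the pure noise data $(X,\xi)$. Let $c^\pm_{ij}$ be the costs generated by $X^{\pm1}$, and put
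$$
D_{ij}:=c_{ij}^++c_{ij}^--2c_{ij},\qquad
\Delta:=\Psi(X^1,Y^1)+\Psi(X^{-1},Y^{-1})-2\Psi(X,\xi).
$$

**Lemma 3.1.** *For every realization and every $L\ge0$,*
$$
\Psi(X,Y)-\Psi(X,\xi)\ge\tfrac12\|f_0\|^2-a\sqrt n\,\|\hat u_L-f_0\|, \tag{3.2}
$$
$$
\Delta\le\sum\sigma_{ij}D_{ij}+2a^2\|u\|\|w\|+a^4\|w\|^2, \tag{3.3}
$$
$$
\sum\sigma_{ij}c_{ij}\le\|\xi\|\|u\|,\qquad\|u\|\le\|\hat u_L-f_0\|+2a\sqrt n. \tag{3.4}
$$

*Proof.* Inequality (2.3) at the data $Y$, with $y'=\xi$, gives
$$
\Psi(X,\xi)\le\Psi(X,Y)-\langle\hat u_L,f_0\rangle+\tfrac12\|f_0\|^2 .
$$
Since $\|f_0\|\le a\sqrt n$, this implies (3.2). Applying (2.3) twice at the data $\xi$ and using (3.1) gives (3.3).

Finally, $\sum\sigma_{ij}c_{ij}=\langle\xi-u,u\rangle$, and $\|\xi-u\|\le\|\xi\|$ because $0$ is feasible. Projections are nonexpansive, so $\|u-\hat u_L\|\le\|f_0\|$. This proves (3.4). ∎

### 3.2 The Global Lipschitz Constant

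Let $c_{ij}=L|z_{ij}|$, and write $\Psi_L$ to indicate the bound.

**Lemma 3.2 (Concentration along the path).** *There is a deterministic function $\psi$ such that, with probability at least $1-C/n$,*
$$
\sup_{L\ge0}|\Psi_L(X,Y)-\psi(L)|\le C\sqrt n\,(\log n)^{3/2}.
$$

*Proof.* Clip the labels to $[-T,T]$, where $T=1+2\sqrt{\log n}$. With probability at least $1-2/n$ this changes nothing. Let $\psi(L)$ be the mean of $\Psi_L$ for the clipped labels.

By Lemma 2.2 the maximizers take values in $[-T,T]$. An $L$-Lipschitz function with values in $[-T,T]$ extends to one more point with the same bounds. Adding one sample therefore changes $\Psi_L$ by an amount in $[-\frac32T^2,\frac12T^2]$. For fixed $L$, McDiarmid's inequality gives
$$
\mathbb P\big(|\Psi_L-\psi(L)|>2T^2\sqrt{n\log n}\big)\le2n^{-2}.
$$

The map $L\mapsto\Psi_L$ is nondecreasing and concave, and it is right-continuous by (2.3). Hence it is continuous. It takes values in $[0,nT^2/2]$, and we extend it to $L=\infty$ by its limit. Choose at most $n+1$ levels from $0$ to $\infty$ between which $\psi$ increases by at most $T^2$. A union bound over these levels and monotonicity complete the proof. ∎

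*Proof of Theorem 1.1(i).* Let $a$ be the largest number of the form $1/(2\pi N)$ with $a\le\varepsilon h^{2/3}$, where $\varepsilon>0$ is chosen below. For large $n$ we have $a\ge\frac12\varepsilon h^{2/3}\ge h$.

Let $\delta_i:=\min\{h,\min_{j\ne i}|z_{ij}|\}$. Then $\mathbb P(\delta_i<th)\le Ct^d$ for $t\le1$, so $\mathbb E\delta_i^{-2}\le Ch^{-2}$ because $d\ge3$. Moreover,
$$
\sum|\xi_i|\delta_i\ge th\Big(\sum|\xi_i|-\sum|\xi_i|1_{\{\delta_i<th\}}\Big).
$$
We fix a small $t$ and use the inequalities of Markov and Chebyshev. For large $n$, with probability at least $0.95$,
$$
\|w\|^2\le Cn,\qquad\sum\frac{w_i^4}{\delta_i^2}\le\frac{Cn}{h^2},\qquad\sum|\xi_i|\delta_i\ge cnh,\qquad\|f_0\|^2\ge0.48\,na^2. \tag{3.5}
$$
We intersect this event with the events of Lemma 3.2 for the three samples $(X,Y)$, $(X^1,Y^1)$ and $(X^{-1},-Y^{-1})$. The intersection has probability at least $9/10$.

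Suppose that on this event $\|\hat u_L-f_0\|\le a\sqrt n/10$ for some $L$. By (3.2),
$$
\Psi_L(X,Y)-\Psi_L(X,\xi)\ge na^2/8 .
$$
Since $4/(3d)<1/2$, the error in Lemma 3.2 is $o(na^2)$. Therefore
$$
\Delta\ge na^2/5. \tag{3.6}
$$

We now bound $\Delta$ from above. Put $r=\xi-u$. By Lemma 2.1 we may assume that $\sum_j(\sigma_{ij}+\sigma_{ji})=|r_i|$. By (3.4) we have $\|u\|\le3a\sqrt n$, and hence
$$
\sum\sigma_{ij}|z_{ij}|\ge\frac12\sum|r_i|\delta_i\ge\frac12\Big(\sum|\xi_i|\delta_i-3anh\Big)\ge cnh .
$$
The first part of (3.4) now yields $L\le Ca/h$.

The inequality $|z+b|\le|z|+z\cdot b/|z|+|b|^2/(2|z|)$ and (3.1) give
$$
D_{ij}\le2L(w_i^2+w_j^2)\Big(a^3+\frac{a^4}{|z_{ij}|}\Big).
$$
Using $\delta_i\le h\le a$, $\|r\|\le\|\xi\|$ and (3.5), we obtain
$$
\sum\sigma_{ij}D_{ij}\le4La^4\sum_i\frac{|r_i|w_i^2}{\delta_i}\le\frac{CLa^4n}{h}\le\frac{Ca^5n}{h^2}\le C\varepsilon^3na^2 .
$$
Thus (3.3) gives $\Delta\le C(\varepsilon^3+a)na^2$. For small $\varepsilon$ and large $n$ this contradicts (3.6). Hence $\frac1n\|\hat u_L-f_0\|^2>a^2/100$ for all $L$. ∎

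### 3.3 Graph Functionals

*Proof of Theorem 1.1(ii).* Now let $a$ be the largest number of the form $1/(2\pi N)$ with $a\le\varepsilon h^{2/3}(\log n)^{-1/3}$. Suppose that $\mathbb E\|\hat u_L-f_0\|^2\le na^2/100$. By equality of laws and (3.2),
$$
\mathbb E\Delta=2\,\mathbb E\big[\Psi(X,Y)-\Psi(X,\xi)\big]\ge2\Big(\frac14-\frac1{10}\Big)na^2. \tag{3.7}
$$

Let $w_*=\max_iw_i$. By (K1),
$$
c_{ij}^\pm\le Ls\,\kappa\big((z_{ij}+b_i^\pm-b_j^\pm)/s\big),
$$
and by (K2), $\kappa(z+b)\le e^{C_\eta|b|}\kappa(z)$. Taylor's formula, (3.1) and $a,s\ge h$ therefore give
$$
D_{ij}\le Cc_{ij}\,w_*^2\Big(\frac{a^3}s+\frac{a^4}{s^2}\Big)e^{Ca^2w_*/s}\le C\,\frac{a^4}{h^2}\,Z\,c_{ij},\qquad Z:=w_*^2e^{Ca^2w_*/h}.
$$
We have $a^2/h\le h^{1/3}$ and $\mathbb P(w_*>1+t)\le2ne^{-t^2/2}$. Hence $(\mathbb EZ^4)^{1/4}\le C\log n$. By (3.4), $\mathbb E\|u\|^2\le9na^2$, and Hölder's inequality yields
$$
\mathbb E\sum\sigma_{ij}D_{ij}\le C\frac{a^4}{h^2}\,\mathbb E\big[Z\|\xi\|\|u\|\big]\le\frac{Ca^5n\log n}{h^2}\le C\varepsilon^3na^2 .
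$$
So $\mathbb E\Delta\le C(\varepsilon^3+a)na^2$ by (3.3). For small $\varepsilon$ and large $n$ this contradicts (3.7). ∎

## 4 The Upper Bound

We turn to the Cauchy kernel with $L=As^{-1/3}$. The costs are
$$
c_{ij}=\gamma+\frac{|z_{ij}|^2}{2\lambda},\qquad\gamma:=Ls=As^{2/3},\qquad\lambda:=\frac{s^2}{2\gamma}=\frac{s^{4/3}}{2A}.
$$
Note that
$$
\lambda=o(s),\qquad s=o(\sqrt\lambda),\qquad\sqrt\lambda=(2A^3)^{-1/2}\gamma. \tag{4.1}
$$
Besides $A\geq4$ we use a second large constant $K\ge2$. The constants $C,c$ do not depend on $A$ or $K$. All $o(\cdot)$ terms refer to $n\to\infty$ with $A,K$ fixed, and they are uniform in $f_0$.

### 4.1 A Constrained Auxiliary Problem

Mollifying $f_0$ at scale $\sqrt\lambda$ gives a smooth function $f$ with
$$
\|f-f_0\|_{L^\infty}\le\sqrt\lambda,\qquad|\nabla f|\le1,\qquad|D^2f|\le C/\sqrt\lambda .
$$
We study the error of the fit to the labels $f+\xi$ under an artificial constraint on its size. Set
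$$
M:=\tfrac34\gamma,\qquad q_{ij}:=c_{ij}-f(X_i)+f(X_j).
$$
For large $n$ we have $q_{ij}\ge\gamma-\lambda/2\ge\frac{19}{20}\gamma$. In this section $\Psi(X,\xi):=\Psi(q,\xi)$ with this level $M$. We denote the maximizer by $e$ and the multipliers by $\sigma,\mu$. Our aim is to show that $\mu=0$, so that the artificial constraint can be dropped.

**Lemma 4.1.** *For large $n$ the following statements hold.*

(a) *If $\sigma_{ij}>0$, then $|z_{ij}|\le s$, $\xi_i\ge e_i\ge\gamma/5$ and $\xi_j\le e_j\le-\gamma/5$.*

(b) *The mass $\tau_i:=\sum_j(\sigma_{ij}+\sigma_{ji})$ satisfies $\tau_i\le(|\xi_i|-\gamma/5)_+$.*

(c) *If $\xi_i>M$, then $i$ is a source or $e_i=M$. If $\mu_i>0$, then $e_i=M$ and $\xi_i>M$. The same holds with opposite signs and sinks.*

*Proof.* If $\sigma_{ij}>0$, then $e_i-e_j=q_{ij}\ge\frac{19}{20}\gamma$. Since $|e_i|,|e_j|\le M$, this gives $e_i\ge\gamma/5$ and $e_j\le-\gamma/5$. If $|z_{ij}|>s$, then $q_{ij}\ge\gamma+(L-1)|z_{ij}|>2M$, which is impossible.

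In particular, no source is a sink. A source has $\mu_i\ge0$ and $\xi_i=e_i+\tau_i+\mu_i$ by (2.1), and sinks are symmetric. This proves (a) and (b).

If $\xi_i>M$ and $i$ is not a source, then (2.1) forces $\mu_i>0$. If $\mu_i>0$, then $e_i=M$, so $i$ is not a sink, and $\xi_i>M$ by (2.1). ∎

Fix a smooth, odd, nondecreasing function $\theta$ with $\theta(y)=1$ for $y\ge\gamma/5$. By Lemma 4.1, $\theta(\xi_i)$ equals $1$ at sources and $-1$ at sinks. The function $\beta$ of Lemma 2.3 is even and satisfies
$$
0\le\beta(y)\le\min\{\sqrt{\pi/2},1/|y|\},\qquad|\beta'(y)|=|y\beta(y)-\theta(y)|\le2 .
$$
Moreover, $\bar\beta:=\mathbb E\beta(\xi_1)=\mathbb E[\xi_1\theta(\xi_1)]\to\sqrt{2/\pi}$.

By (1.2) we can partition $\mathbb T$ into cubes $Q$ of side $\ell$, where $\ell/s\to0$ and $n\ell^d/\log n\to\infty$. Let $\mathcal G$ be the event that
$$
\Big|\frac1{n\ell^d}\sum_{X_i\in Q}F(\xi_i)-\mathbb EF(\xi_1)\Big|\le C\sqrt{\frac{\log n}{n\ell^d}} \tag{4.2}
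$$
for all cubes $Q$ and each of the functions
$$
F(y)=1,\quad y_+,\quad y_-,\quad\operatorname{sgn}y,\quad\beta(y),\quad\beta(y)\operatorname{sgn}y,\quad1_{\{|y|\le M\}} .
$$
Bernstein's inequality and a union bound give $\mathbb P(\mathcal G)\ge1-1/n$. On $\mathcal G$, for large $n$, every cube contains a sample with $\xi_i>M$ and a sample with $\xi_i<-M$. Furthermore,
$$
\sum_{|X_i-x|\le\rho}w_i\le Cn\rho^d\qquad\text{for all }x\in\mathbb T,\ \rho\ge s. \tag{4.3}
$$

### 4.2 The Local Continuum Limit

At the scale of the bandwidth, the error consists of two flat layers at distance $\gamma$.

**Lemma 4.2 (Local flatness).** *Fix $R\ge1$. On $\mathcal G$, for every $x\in\mathbb T$ there is a number $m(x)$ such that*
$$
e_i=m(x)+\frac\gamma2\operatorname{sgn}\xi_i+o(\gamma)\qquad\text{whenever }|X_i-x|\le Rs\text{ and }|\xi_i|>M .
$$
*The error term is uniform in $x$, $i$ and the realization in $\mathcal G$.*

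*Proof.* Take any sequence of sample sizes tending to infinity, functions $f_0$, realizations in $\mathcal G$ and points $x$. It suffices to find a subsequence along which the assertion holds.

Rescale by $y_i=(X_i-x)/s$ and $\bar e_i=e_i/\gamma$. On every fixed ball, the rescaled torus is eventually isometric to that ball in $\mathbb R^d$. For all $i,j$,
$$
\bar e_i-\bar e_j\le1+|y_i-y_j|^2+1/L. \tag{4.4}
$$
This follows from the constraint if $|y_i-y_j|\le1$, and from $\|\bar e\|_\infty\le3/4$ otherwise. If $\sigma_{ij}>0$, the reverse inequality holds with $-1/L$ in place of $1/L$.

**Step 1: Envelopes.** Define
$$
\begin{aligned}
e_n^+(y)&:=\min\Big\{\tfrac34,\ \min_j\big(\bar e_j+1+|y-y_j|^2\big)\Big\},\\
e_n^-(y)&:=\max\Big\{-\tfrac34,\ \max_j\big(\bar e_j-1-|y-y_j|^2\big)\Big\}.
\end{aligned}
$$
Only indices with $|y-y_j|\le1$ matter, so these functions are bounded and $2$-Lipschitz. By (4.4) and Lemma 4.1(c), we have $|\bar e_i-e_n^+(y_i)|\le1/L$ whenever $i$ is a source or $\xi_i>M$. The analogous bound holds for $e_n^-$.

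Along a subsequence, $e_n^\pm\to e^\pm$ locally uniformly on $\mathbb R^d$. The samples with $\xi_i>M$ become dense, and so do those with $\xi_i<-M$. Hence (4.4) gives
$$
e^+(y)-e^-(y')\le1+|y-y'|^2\qquad\text{for all }y,y'. \tag{4.5}
$$
Let $\Gamma$ be the set of pairs for which equality holds.

**Step 2: The limit plan.** Consider the measures
$$
\bar\sigma_n:=\frac{\sqrt{2\pi}}{ns^d}\sum_{i,j}\sigma_{ij}\,\delta_{(y_i,y_j)} .
$$
They are supported in $\{|y-y'|\le1\}$. By (4.2), the measures $\frac{\sqrt{2\pi}}{ns^d}\sum_i(\xi_i)_\pm\delta_{y_i}$ converge vaguely to Lebesgue measure. By Lemma 4.1 they dominate the two marginals of $\bar\sigma_n$. Along a further subsequence, $\bar\sigma_n$ therefore converges vaguely to a measure $\bar\sigma$ supported in $\Gamma$. The marginals $\nu^+,\nu^-$ of $\bar\sigma$ are the limits of those of $\bar\sigma_n$, and both are at most Lebesgue measure.

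We claim that both equal Lebesgue measure. In a compact subset of $\{e^+<3/4\}$, every sample with $\xi_i>M$ eventually has $e_i<M$. By (2.1), its outgoing mass is then at least $\xi_i-M$. Since $M\to0$, the measure $\nu^+$ is Lebesgue measure on $\{e^+<3/4\}$. In the same way, $\nu^-$ is Lebesgue measure on $\{e^->-3/4\}$.

Now let $E$ be a Borel subset of $\{e^+=3/4\}$. By (4.5), $e^-\ge-1/4$ on $E$, so $\nu^-(E)=|E|$. If $(y,y')\in\Gamma$ and $y'\in E$, then
$$
|y-y'|^2=e^+(y)-e^-(y')-1\le0 .
$$
Hence $\nu^+(E)\ge\bar\sigma(E\times E)=\nu^-(E)=|E|$. The set $\{e^-=-3/4\}$ is treated symmetrically, and the claim follows.

**Step 3: Rigidity.** The function
$$
U(y):=\tfrac12|y|^2-\tfrac12\inf_{y'}\big(e^-(y')+1+|y-y'|^2\big)
$$
is a supremum of affine functions, and it differs from $\frac12|y|^2$ by a bounded function. If $(y,y')\in\Gamma$, then by (4.5) the infimum equals $e^+(y)$ and is attained at $y'$, so $y'\in\partial U(y)$. Almost every $y$ occurs in such a pair. By continuity, $U=\frac12(|y|^2-e^+)$.

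The Legendre transform of $U$ is differentiable almost everywhere. Thus almost every $y'$ lies in $\partial U(y)$ for at most one $y$, and
$$
|\partial U(E)|=\bar\sigma\big(\mathbb R^d\times\partial U(E)\big)=\bar\sigma(E\times\mathbb R^d)=|E|
$$
for all Borel sets $E$. By Theorem 2.4 the bounded function $e^+$ is a polynomial, hence constant. Then $\Gamma$ lies in the diagonal, and $e^-=e^+-1$. The assertion holds along the subsequence with $m(x)=\gamma(e^+-\frac12)$. ∎

### 4.3 A Balance Law on Large Scales

It remains to control the level $m(x)$. For this we relate the gradient of the error to the flux of $\sigma$. For a vector field $v$, define
$$
\mathcal W(v):=\sum_ie_i\beta(\xi_i)\operatorname{div}v(X_i)+\sum_{i,j}\sigma_{ij}\sum_{k\in\{i,j\}}\Big(\frac{z_{ij}}\lambda-\nabla f(X_k)\Big)\cdot v(X_k).
$$

**Lemma 4.3.** *Let $\rho\ge s$ and $p\geq1$. Let $v$ be a deterministic smooth vector field, supported in a ball $B$ of radius $\rho$, with $|D^kv|\le\rho^{-k}$ for $k=0,1,2$. Outside an event of probability at most $n^{-p}$, we have on $\mathcal G$*
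$$
|\mathcal W(v)|\le C_p\,n\rho^d\,\frac\gamma s\Big(\frac{\log n}{n\rho^d}\Big)^{1/4}.
$$

*Proof.* Put $\alpha=(\log n/(n\rho^d))^{1/2}\le1$ and $t=\pm s\sqrt\alpha$, and consider the flow (2.4). We compare moving only the labels forward with moving only the points backward.

**Step 1: The two values are close.** Condition on $I=\{i:X_i\in B\}$ and on all samples outside $I$. The flow fixes these samples, and it preserves the conditional law of the others. Apply the map $(X,\xi)\mapsto(X^{-t},\xi)$ to the sample $(X^t,\xi^t)$. The result is $(X,\xi^t)$. Hence $\Psi(X,\xi^t)$ and $\Psi(X^{-t},\xi)$ have the same conditional law.

Adding a sample with label $y$ increases $\Psi$ by an amount in $[0,M|y|]$. The upper bound follows by restricting the maximizer. For the lower bound, extend the maximizer by zero, which is feasible because all costs exceed $M$.

Now reveal the samples in $I$ one at a time. The increments of the Doob martingale of $\Psi(X^{-t},\xi)$ are bounded by $Mw_i$ in absolute value. They are therefore conditionally sub-Gaussian with variance proxy $CM^2$, and the Chernoff bound applies. So both values lie within $C_p\gamma\sqrt{|I|\log n}$ of their common conditional mean, for both signs of $t$, outside an event of probability $n^{-p}$. On $\mathcal G$, (4.3) then gives
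$$
\Psi(X,\xi^t)-\Psi(X^{-t},\xi)\le C_p\,\gamma n\rho^d\alpha. \tag{4.6}
$$

**Step 2: Moving the labels.** The functions $\theta,\beta,\beta'$ are bounded uniformly in $n$, so $|\ddot\xi_i^t|\le C/\rho^2$. Since $t^2/\rho^2\le\alpha$, inequalities (2.2) and (4.3) yield
$$
\Psi(X,\xi^t)\ge\Psi(X,\xi)+t\sum_ie_i\beta(\xi_i)\operatorname{div}v(X_i)-C\gamma n\rho^d\alpha. \tag{4.7}
$$

**Step 3: Moving the points.** Let $b_i=X_i^{-t}-X_i$. Then $|b_i|\le|t|$, and $b_i=0$ for $i\notin I$. Along a trajectory, $v$ changes by at most $|t|/\rho$. The value of $\theta$ can change only if $|\xi_i|\le\gamma/5+C|t|/\rho$, and in that case $\tau_i\le C|t|/\rho$ by Lemma 4.1(b). Consequently,
$$
\tau_i\,\big|b_i+t\theta(\xi_i)v(X_i)\big|\le Cw_i\,\frac{t^2}\rho\,1_{\{i\in I\}}. \tag{4.8}
$$
The cost $q_{ij}$ increases by at most
$$
\Big(\frac{z_{ij}}\lambda-\nabla f(X_i)\Big)\cdot b_i-\Big(\frac{z_{ij}}\lambda-\nabla f(X_j)\Big)\cdot b_j+\frac C\lambda\big(|b_i|^2+|b_j|^2\big).
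$$
If $\sigma_{ij}>0$, then $\theta(\xi_i)=1$ and $\theta(\xi_j)=-1$, and the coefficients of $b_i$ and $b_j$ have norm at most $2s/\lambda$. We insert (4.8) into (2.3) and use (4.3), $s\le\rho$ and $t^2/\lambda=2\gamma\alpha$. This gives
$$
\Psi(X^{-t},\xi)\le\Psi(X,\xi)-t\sum_{i,j}\sigma_{ij}\sum_{k\in\{i,j\}}\Big(\frac{z_{ij}}\lambda-\nabla f(X_k)\Big)\cdot v(X_k)+C\gamma n\rho^d\alpha. \tag{4.9}
$$

Together, (4.6), (4.7) and (4.9) show that $t\,\mathcal W(v)\le C_p\gamma n\rho^d\alpha$ for both signs of $t$. Dividing by $|t|$ finishes the proof. ∎

We apply Lemma 4.3 to the gradient of a Green function. Put $\rho_0:=Ks$. By (4.1), $\rho_0\le\sqrt\lambda$ for large $n$. Rescale a fixed smooth radial probability density on the unit ball to a density $\zeta$ on the ball of radius $\rho_0$. Let $g$ solve
$$
g-\tfrac12\bar\beta\lambda\,\Delta g=\zeta\quad\text{on }\mathbb T, \tag{4.10}
$$
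where $\Delta$ now denotes the Laplacian. Then
$$
|D^kg(y)|\le\frac C\lambda\,(\rho_0+|y|)^{2-d-k}\,e^{-c|y|/\sqrt\lambda},\qquad k=0,1,2,3. \tag{4.11}
$$
Indeed, the fundamental solution on $\mathbb R^d$ is a rescaled Bessel kernel and satisfies these bounds with $\rho_0=0$. In its convolution with $\zeta$, put the derivatives on $\zeta$ for $|y|\le2\rho_0$ and on the kernel otherwise. Summing over the periods changes only the constants.

Write $g_x=g(\cdot-x)$ and $\zeta_x=\zeta(\cdot-x)$, and define the potential of the multiplier $\mu$ by
$$
H(x):=\frac1n\sum_i\mu_i\,g_x(X_i).
$$
From now on, $m(x)$ is given by Lemma 4.2 with $R=K+1$.

**Lemma 4.4.** *If $A$ and $K$ are large enough, depending only on $d$, then for large $n$, with probability at least $1-2/n$, the event $\mathcal G$ holds and*
$$
|m(x)+H(x)|\le\gamma/8\qquad\text{for all }x\in\mathbb T .
$$

*Proof.* Sums over $\rho$ run over the $O(\log n)$ radii $2^j\rho_0\le\sqrt d$ with $j\ge0$. With a sufficiently small $c>0$, set
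$$
S:=\sum_\rho\frac\rho s\Big(\frac{\log n}{n\rho^d}\Big)^{1/4}e^{-c\rho/\sqrt\lambda}.
$$
For $d\ge5$ we have $S\le C(\log n/(ns^d))^{1/4}$. For $d=4$ the same holds with an additional factor $\log n$. For $d=3$,
$$
S\le C\,\frac{\lambda^{1/8}}s\Big(\frac{\log n}n\Big)^{1/4}\le CA^{-1/8}s^{-5/6}\Big(\frac{\log n}n\Big)^{1/4}.
$$
In all cases (1.2) gives
$$
S\le CA^{-1/8}+o(1). \tag{4.12}
$$

**Step 1: Random terms.** Let $V_x:=\frac\lambda2\nabla g_x$. A smooth dyadic partition of unity around $x$ decomposes it as $V_x=\sum_\rho V_{x,\rho}$. Each $V_{x,\rho}$ is supported in a ball of radius $\rho$, and the largest ball is all of $\mathbb T$. By (4.11),
$$
|D^kV_{x,\rho}|\le C\rho^{1-d-k}e^{-c\rho/\sqrt\lambda},\qquad k=0,1,2 .
$$
We apply Lemma 4.3 to each piece and use that $\mathcal W$ is linear.

Next, given $X$, the sum $\sum_ig_x(X_i)\xi_i$ is Gaussian with variance $\sum_ig_x(X_i)^2$. Under (4.3) this variance is at most
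$$
\frac{Cn}{\lambda^{2}}\sum_\rho\rho^{4-d}e^{-c\rho/\sqrt\lambda}.
$$
Recall that $1/\lambda=2\gamma/s^2$. For fixed $x$, outside an event of probability $Cn^{-p}\log n$, we obtain on $\mathcal G$
$$
\frac1n|\mathcal W(V_x)|\le C_p\gamma S,\qquad\frac1n\Big|\sum_ig_x(X_i)\xi_i\Big|\le C_p\gamma S^2. \tag{4.13}
$$

On $\mathcal G$, both left-hand sides are Lipschitz in $x$, with a constant bounded by a fixed power of $n$. We take a union bound over a sufficiently fine grid with polynomially many points and choose $p=p(d)$ large. With probability at least $1-2/n$, the event $\mathcal G$ then holds and (4.13) is valid for all $x$, up to an additive error $o(\gamma)$. We work on this event.

**Step 2: The linear equation.** By Lemma 4.1(b), (4.3) and (4.11), the terms of $\frac1n\mathcal W(V_x)$ containing $\nabla f$ are bounded by
$$
\frac{C\lambda}n\sum_iw_i|\nabla g_x(X_i)|\le C\sum_\rho\rho\,e^{-c\rho/\sqrt\lambda}\le C\sqrt\lambda .
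$$
If $\sigma_{ij}>0$, the trapezoidal rule gives
$$
\Big|\tfrac12z_{ij}\cdot\big(\nabla g_x(X_i)+\nabla g_x(X_j)\big)-g_x(X_i)+g_x(X_j)\Big|\le s^3\sup_{|y-X_i|\le s}|D^3g_x(y)| .
$$
Multiplied by $\sigma_{ij}/n$ and summed, these errors contribute at most $C\sum_\rho s^3/(\lambda\rho)\le C\gamma/K$. By (2.1),
$$
\sum_{i,j}\sigma_{ij}\big(g_x(X_i)-g_x(X_j)\big)=\sum_i(\xi_i-e_i-\mu_i)\,g_x(X_i).
$$
By (4.10), $\operatorname{div}V_x=(g_x-\zeta_x)/\bar\beta$. We put $\beta_i:=\beta(\xi_i)/\bar\beta$ and insert these facts into (4.13) to get
$$
\begin{aligned}
&\Big|\frac1n\sum_ie_i\beta_i\zeta_x(X_i)+H(x)-\frac1n\sum_ie_i(\beta_i-1)g_x(X_i)\Big|\\
&\qquad\le C\gamma\Big(S+S^2+\frac1K\Big)+C\sqrt\lambda+o(\gamma).
\end{aligned}\tag{4.14}
$$

**Step 3: Local averaging.** Let $Q$ be a cube of the partition that lies within distance $Rs$ of a point $x'$. By (4.2), only $o(n\ell^d)$ of its samples have $|\xi_i|\le M$. Lemma 4.2 applies to the others. Since $\beta$ is even and $|m(x')|\le C\gamma$, (4.2) gives
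$$
\frac1{n\ell^d}\sum_{X_i\in Q}e_i\beta_i=m(x')+o(\gamma),\qquad\frac1{n\ell^d}\sum_{X_i\in Q}e_i=m(x')+o(\gamma). \tag{4.15}
$$
Take $x'=x$ and recall that $\ell=o(\rho_0)$. A Riemann sum shows that the first sum in (4.14), including the factor $1/n$, equals $m(x)+o(\gamma)$.

Next take for $x'$ the center of $Q$. Then (4.15) gives $\sum_{X_i\in Q}e_i(\beta_i-1)=o(\gamma n\ell^d)$ for every cube. Moreover, by (4.11),
$$
\sum_Q\ell^d\sup_Q|g_x|\le C,\qquad\sum_Q\ell^d\operatorname*{osc}_Qg_x\le C\ell/\rho_0=o(1).
$$
Hence the last term on the left of (4.14) is $o(\gamma)$. With (4.1) and (4.12) we conclude that
$$
|m(x)+H(x)|\le C\gamma\big(A^{-1/8}+K^{-1}\big)+o(\gamma).
$$
This is at most $\gamma/8$ for large $A$, $K$ and $n$. ∎

### 4.4 Removing the Constraint

*Proof of Theorem 1.2.* We work on the event of Lemma 4.4. Lemma 4.1(c) and Lemma 4.2 show that
$$
\pm\mu_i>0\ \text{ and }\ |X_i-x|\le Ks\quad\Longrightarrow\quad m(x)=\pm\gamma/4+o(\gamma). \tag{4.16}
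$$
By (4.10), the smooth function $H$ satisfies
$$
H(x)-\tfrac12\bar\beta\lambda\,\Delta H(x)=\frac1n\sum_i\mu_i\,\zeta(X_i-x).
$$

Suppose that $H$ has a positive maximum at $x$. The left-hand side is positive there, so some $i$ with $|X_i-x|\le Ks$ has $\mu_i>0$. By (4.16), $m(x)+H(x)\ge\gamma/4-o(\gamma)$, which contradicts Lemma 4.4. A negative minimum is excluded in the same way. Thus $H=0$, and $|m|\le\gamma/8$ everywhere. Applying (4.16) with $x=X_i$ shows that $\mu=0$.

By (2.1), $f+e$ is therefore the solution of (1.1) for the labels $f+\xi$. Lemma 2.2 compares it with the solution for the labels $f_0+\xi$:
$$
\|\hat u_L-f_0\|_\infty\le\|e\|_\infty+2\|f-f_0\|_\infty\le\tfrac34\gamma+2\sqrt\lambda\le\gamma .
$$
The last step uses (4.1) and $A\ge4$. ∎

**Remark 4.5 (Role of the kernel).** The flow controls the sum of the cost gradients along $\sigma$. The optimality condition controls the sum of the displacements $z_{ij}$. For the Cauchy kernel the cost is quadratic, so these two quantities are proportional. This is what makes (4.14) a closed equation.

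## 5 Application to Prediction at New Points

A closest point projection $p_n$ assigns to each $x\in\mathbb T$ the index of a nearest sample. It turns the estimator into the function $\hat f(x):=\hat u_{L,p_n(x)}$.

**Corollary 5.1.** *Under the assumptions of Theorem 1.2, for large $n$,*
$$
\sup_{f_0\in\mathcal F}\ \mathbb E\sup_{x\in\mathbb T}|\hat f(x)-f_0(x)|^2\le Cs^{4/3}.
$$

*Proof.* On the event of Lemma 4.4, every cube $Q$ contains a sample. Every $x$ thus lies within distance $s$ of a sample, and the error is at most $\gamma+s$.

Since $c_{ij}\ge|z_{ij}|$, the vector $f_0$ is feasible. By Lemma 2.2, the error is therefore always at most $\max_i|\xi_i|+\sqrt d$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cn^{-1/2}\log n$. This is $o(s^{4/3})$, because $s^{4/3}\ge n^{-2/5}$ by (1.2). ∎

The table in Section 1.1 follows by choosing $s=(\log n/n)^{3/10}$ for $d=3$, $s=((\log n)^6/n)^{1/4}$ for $d=4$, and $s=((\log n)^2/n)^{1/d}$ for $d\ge5$.

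**Remark 5.2 (Sparse graphs).** Theorem 1.2 and Corollary 5.1 also hold for the truncated kernel $1_{[0,1]}(t)/(1+t^2)$. Truncation removes the constraints with $|z_{ij}|>s$. These carry no multiplier by Lemma 4.1(a), so $f+e$ remains optimal, and the proof of Lemma 2.2 is unchanged. For $d\ge5$, the average degree of the graph therefore only needs to grow faster than $\log n$.

## 6 Conclusion and Future Work

We have shown that no choice of the Lipschitz bound makes least squares minimax optimal in dimension five or higher. On graphs with the Cauchy kernel, an oversized bound improves on the rate $n^{-1/d}$ in every dimension $d\ge3$. It gives the minimax rate in the uniform norm for $d=3$. For $d\ge4$ it gives the rate $n^{-4/(3d)}$, which is sharp for this estimator up to logarithms.

The main remaining question is whether the global Lipschitz constant attains the same rates. By Remark 4.5, our argument would need a relation between the average direction and the average displacement of an optimal plan. We have also assumed a uniform design on the torus and Gaussian noise, and the upper bound should be extended to domains with boundary and to other distributions. Finally, Lemma 4.2 rests on compactness, so it gives no explicit sample size from which Theorem 1.2 holds.
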